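\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title{\bf A short proof of consistency for the Karcher mean and depth of a point process using bin counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A center-based depth ranks point process observations by their distance from an estimated center, so its reliability depends on the consistency of that estimate. Xu, Wang and Wu (2021) took the center to be the Karcher mean under a kernel smoothing metric. They proved almost sure convergence of the minimum value, of the set of means, and of the depth. We give a short, self-contained proof of their full theorem, for every $\mathbb L^p$ metric and every power $r\ge1$. The idea is to add one to the sample and population objectives and to study their ratio in place of their difference. Processes with the same counts in fine time bins have the same loss up to a factor close to one, wherever the candidate center lies. The convergence of finitely many relative frequencies therefore makes the ratio tend to one uniformly on the whole space, and the theorem follows in a few lines. A truncation extends the proof to Poisson processes.
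\end{abstract}

\noindent{\it Keywords:} statistical depth, point process, Karcher mean, Fr\'echet mean, strong consistency, bin counts

\section{Introduction}

A statistical depth orders observations from the center of a sample outward. The notion goes back to \citet{tukey} for multivariate data, and was later carried to functions, for instance by the $h$-depth of \citet{cuevas}. For temporal point processes, \citet{liu} treated the number of events and their times as separate factors. \citet{xu} handled both at once by smoothing each observation into a curve and measuring its distance from a Karcher (Fr\'echet) mean. Their main result, Theorem~4, states that this mean and the resulting depth are strongly consistent. The difficulty is that the mean is sought among vectors of all dimensions. This space is not compact, and the sample objective need not converge uniformly on it.

Consistency of Fr\'echet means in general metric spaces has been studied along two lines. The first works on the space of candidate centers. \citet{ziezold} treated upper limits in separable spaces, \citet{sverdrup} treated compact spaces, and \citet{bp} treated spaces with compact closed balls. To obtain convergence in an unbounded space, one confines the sample means to a common compact set, and upgrades the pointwise law of large numbers through a net or a dense set of centers. \citet{schotz} makes the upgrade with an epi-convergence theorem. The second line deduces consistency from convergence of the empirical measure \citep{legouic,evans,jaffe}. The argument closest to ours is of this kind. For medians, \citet[Section~2]{yang} bounds the difference of the objectives on the whole space by a Wasserstein distance, and then quotes the characterization of Wasserstein convergence. To apply any of these results here, one must also establish the required topological properties of the point process space.

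In this paper we observe that a weaker statement than Yang's is enough and has a one-paragraph proof. After one is added to both objectives, their \emph{ratio} tends to one uniformly on the whole space. The resulting proof has no confinement step, no net or dense set of centers, no extraction of subsequences, and no weak or Wasserstein convergence. Its only probabilistic input is that the relative frequency of an event converges to its probability. It uses none of the results of \citet{xu}, such as injectivity of smoothing, inverse continuity, or the bound on the dimension of the sample mean. Their own proof is in supplementary material that we were unable to consult, so our comparison of methods refers to the general proofs above.

The ingredients have precedents. Bounding an empirical average by finite upper and lower sums is the bracketing idea of \citet{blum}. Grouping data into grid cells so as to preserve a cost up to a factor, for all centers at once, underlies the coresets of \citet{harpeled}. \citet{bachem} use relative errors to handle unbounded sets of centers in $k$-means. Our last step is the usual argument for a well-separated minimum \citep[Theorem~5.7]{vdv}. Our contribution is the proof obtained by combining these ideas through inequality \eqref{eq:key} below.

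Section~\ref{sec:methods} gives the definitions and the existence of the means. Section~\ref{sec:asy} states the convergence of the ratio and the theorem. Section~\ref{sec:app} extends them to Poisson processes, and Section~\ref{sec:sum} concludes. The theorem is proved in Appendices A--C and the extension in Appendix~D.

\section{Methods}
\label{sec:methods}

\subsection{Function Smoothing and Distance}

We follow the setting of \citet{xu}. Fix $T>0$. Let $\Omega_0=\{\phi_0\}$ consist of the process with no events, and let
\[
\Omega_l=\{s\in\mathbb R^l: 0\le s_1\le\dots\le s_l\le T\},\qquad \Omega=\bigcup_{l\ge0}\Omega_l .
\]
We write $|s|=l$ for $s\in\Omega_l$. Topological terms always refer to $\Omega$ as a disjoint union of Euclidean simplices, so that $\Omega_{\le k}=\{s:|s|\le k\}$ is compact. A random point process $S$ is a Borel random element of $\Omega$; that is, its count and event times are random variables. We denote its law by $P$. Throughout, $S_1,S_2,\dots$ are independent copies of $S$, and $P_N=N^{-1}\sum_{i=1}^N\delta_{S_i}$.

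Let the kernel $K:\mathbb R\to[0,\infty)$ be continuous with $K(0)>0$. These are the first two of the four conditions for a proper kernel in \citet{xu}, and we do not need the other two. Fix $1\le p\le\infty$. The smoothed process and the distance are
\[
f_s(x)=\sum_{j=1}^{|s|}K(x-s_j),\qquad d(s,t)=d_{K,p}(s,t)=\|f_s-f_t\|_p ,
\]
with all norms taken on $[0,T]$. Clearly $d$ is symmetric and satisfies the triangle inequality. Let $\omega$ be the modulus of continuity of $K$ on $[-T,T]$, so that $\omega(\delta)\to0$ as $\delta\to0$. Comparing the sums term by term gives, for $s,s'\in\Omega_l$ and $1\le q\le\infty$,
\begin{equation}
\|f_s-f_{s'}\|_q\le T^{1/q}\,l\,\omega(\delta)\qquad\text{if } |s_j-s_j'|\le\delta\text{ for all }j .
\label{eq:cont}
\end{equation}
In particular, $s\mapsto f_s$ is continuous for every $\mathbb L^q$ norm.

\subsection{Karcher Mean and Modified $h$-depth}

\begin{definition}[\citealp{xu}]
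Fix $1\le r<\infty$. The generalized Karcher mean and its empirical version are the sets
\[
\mu_K=\argmin_{t\in\Omega}\mathbb E\,d^r(t,S),\qquad
\bar S_K^{(N)}=\argmin_{t\in\Omega}\frac1N\sum_{i=1}^N d^r(t,S_i).
\]
For $h>0$, the modified $h$-depth of $s$ with center $s_c$ is
\[
D(s;s_c)=\exp\bigl(-\|f_s-f_{s_c}\|_2^2/(2h)\bigr).
\]
\end{definition}

Adding one to an objective does not move its minimizers. We therefore work with
\[
\rho(t,s)=1+d^r(t,s),\qquad H(t)=\int\rho(t,s)\,P(ds),\qquad H_N(t)=\int\rho(t,s)\,P_N(ds).
\]
The reason for the shift is that $\log(1+u^r)$ has derivative $ru^{r-1}/(1+u^r)\in[0,r]$ for all $u>0$. Since $|d(t,s)-d(t,s')|\le d(s,s')$, we obtain the key inequality
\begin{equation}
\rho(t,s)\le e^{r\,d(s,s')}\,\rho(t,s')\qquad\text{for all }t,s,s'\in\Omega ,
\label{eq:key}
\end{equation}
in which the factor does not depend on $t$. Using the symmetry of $\rho$ and integrating, we also get
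\begin{equation}
H(x)\le e^{r\,d(x,t)}H(t)\qquad\text{for all }x,t\in\Omega,
\label{eq:Hcont}
\end{equation}
and likewise for $H_N$. The existence of the means is a case of the following lemma, proved in Appendix~A.

\begin{lemma}
\label{lem:min}
If $|S|\le M$ for a constant $M$, then $H$ and each $H_N$ attain a finite minimum on every nonempty closed subset of $\Omega$.
\end{lemma}

\section{Asymptotic Theory}
\label{sec:asy}

All the probability in the argument is contained in the next lemma, proved in Appendix~B.

\begin{lemma}
\label{lem:ratio}
If $|S|\le M$ for a constant $M$, then
\[
\lambda_N:=\sup_{t\in\Omega}\max\Bigl\{\frac{H_N(t)}{H(t)},\frac{H(t)}{H_N(t)}\Bigr\}\longrightarrow1\quad\text{a.s.}
\]
\end{lemma}

The two lemmas give Theorem~4 of \citet{xu}. We include in the statement their two remarks, on the attainment of the minima and on general powers $r$.

\begin{theorem}
\label{thm:main}
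Let $1\le p\le\infty$ and $1\le r<\infty$, and suppose that $|S|\le M$ for a constant $M$. Then $\mu_K$ and all $\bar S_K^{(N)}$ are nonempty, and the following hold almost surely.
\begin{enumerate}
\item The minimum values converge:
\[
\min_{t\in\Omega}\frac1N\sum_{i=1}^N d^r(t,S_i)\longrightarrow\min_{t\in\Omega}\mathbb E\,d^r(t,S).
\]
\item The Kuratowski upper limit of the empirical means satisfies
\[
\Limsup_{N\to\infty}\bar S_K^{(N)}:=\Bigl\{x\in\Omega:\liminf_{N\to\infty}d\bigl(x,\bar S_K^{(N)}\bigr)=0\Bigr\}\subset\mu_K ,
\]
where $d(x,B)=\inf_{t\in B}d(x,t)$.
\item If $\mu_K=\{s_c\}$, then for every choice of $\hat s_c^{(N)}\in\bar S_K^{(N)}$ and every $s\in\Omega$,
\[
D\bigl(s;\hat s_c^{(N)}\bigr)\longrightarrow D(s;s_c).
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~C.

\medskip
\noindent{\bf Remark 1:} The proof shows that, almost surely, every open set containing $\mu_K$ contains $\bar S_K^{(N)}$ for all large $N$. In the situation of part 3, the estimated center therefore eventually has exactly $|s_c|$ events, and its event times converge to those of $s_c$.

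\medskip
\noindent{\bf Remark 2:} The ratio in Lemma~\ref{lem:ratio} cannot be replaced by the difference. Let $r=2$, and let $S$ equal $\phi_0$ or the one-event process $(0)$, each with probability $1/2$. If $t$ consists of $k\ge1$ events at time $0$, then
\[
H_N(t)-H(t)=\bigl(P_N\{\phi_0\}-\tfrac12\bigr)(2k-1)\|K\|_p^2 .
\]
Hence $\sup_t|H_N(t)-H(t)|=\infty$ for every odd $N$.

\section{Application Results}
\label{sec:app}

The simulations of \citet{xu} use homogeneous and inhomogeneous Poisson processes. Their counts are unbounded, so Theorem~\ref{thm:main} does not cover them. A truncation, given in Appendix~D, removes this restriction.

\begin{proposition}
\label{prop:moment}
Lemmas~\ref{lem:min} and~\ref{lem:ratio} and Theorem~\ref{thm:main} remain true when the assumption $|S|\le M$ is replaced by $\mathbb E|S|^r<\infty$.
\end{proposition}

Thus the conclusions hold, for all $p$ and $r$, for every Poisson process with finite total intensity. If $\mathbb E|S|^r=\infty$, the population objective is identically infinite by \eqref{eq:mass} below. Consistency of the mean sets under moment conditions is known in general spaces with compact closed balls, where \citet{schotz} needs only $r-1$ moments after recentering the objective. We include the proposition to show that the ratio argument does not depend on bounded data.

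\section{Summary and Future Work}
\label{sec:sum}

We have proved the consistency theorem of \citet{xu} by comparing the frequencies of finitely many patterns of bin counts with their probabilities. Inequality \eqref{eq:key} makes this one comparison valid for all candidate centers at once. The argument gives no rate for the estimated center. A rate would require a lower bound on the growth of $H$ away from $\mu_K$, and it would be useful to find such a bound for the Gaussian kernel.

\begin{thebibliography}{99}

\bibitem[Bachem et~al.(2017)]{bachem}
Bachem, O., Lucic, M., Hassani, S.~H. and Krause, A. (2017), `Uniform deviation bounds for unbounded loss functions like $k$-means', arXiv:1702.08249.

\bibitem[Bhattacharya and Patrangenaru(2003)]{bp}
Bhattacharya, R. and Patrangenaru, V. (2003), `Large sample theory of intrinsic and extrinsic sample means on manifolds. I', {\em The Annals of Statistics} {\bf 31}, 1--29.

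\bibitem[Blum(1955)]{blum}
Blum, J.~R. (1955), `On the convergence of empiric distribution functions', {\em The Annals of Mathematical Statistics} {\bf 26}, 527--529.

\bibitem[Cuevas et~al.(2007)]{cuevas}
Cuevas, A., Febrero, M. and Fraiman, R. (2007), `Robust estimation and classification for functional data via projection-based depth notions', {\em Computational Statistics} {\bf 22}, 481--496.

\bibitem[Evans and Jaffe(2020)]{evans}
Evans, S.~N. and Jaffe, A.~Q. (2020), `Limit theorems for Fr\'echet mean sets', arXiv:2012.12859.

\bibitem[Har-Peled and Mazumdar(2004)]{harpeled}
Har-Peled, S. and Mazumdar, S. (2004), `On coresets for $k$-means and $k$-median clustering', in {\em Proceedings of the 36th ACM Symposium on Theory of Computing}, 291--300.

\bibitem[Jaffe(2024)]{jaffe}
Jaffe, A.~Q. (2024), `Fr\'echet means in infinite dimensions', arXiv:2410.17214.

\bibitem[Le~Gouic and Loubes(2017)]{legouic}
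Le~Gouic, T. and Loubes, J.-M. (2017), `Existence and consistency of Wasserstein barycenters', {\em Probability Theory and Related Fields} {\bf 168}, 901--917.

\bibitem[Liu and Wu(2017)]{liu}
Liu, S. and Wu, W. (2017), `Generalized Mahalanobis depth in point process and its application in neural coding', {\em The Annals of Applied Statistics} {\bf 11}, 992--1010.

\bibitem[Sch\"otz(2022)]{schotz}
Sch\"otz, C. (2022), `Strong laws of large numbers for generalizations of Fr\'echet mean sets', {\em Statistics} {\bf 56}, 34--52. arXiv:2012.12762.

\bibitem[Sverdrup-Thygeson(1981)]{sverdrup}
Sverdrup-Thygeson, H. (1981), `Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces', {\em The Annals of Statistics} {\bf 9}, 141--145.

\bibitem[Tukey(1975)]{tukey}
Tukey, J.~W. (1975), `Mathematics and the picturing of data', in {\em Proceedings of the International Congress of Mathematicians}, Vol.~2, 523--531.

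\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998), {\em Asymptotic Statistics}, Cambridge University Press.

\bibitem[Xu et~al.(2021)]{xu}
Xu, Z., Wang, C. and Wu, W. (2021), `A unified framework on defining depth for point process using function smoothing', arXiv:2105.08893.

\bibitem[Yang(2011)]{yang}
Yang, L. (2011), `Some properties of Fr\'echet medians in Riemannian manifolds', arXiv:1110.3899.

\bibitem[Ziezold(1977)]{ziezold}
Ziezold, H. (1977), `On expected figures and a strong law of large numbers for random elements in quasi-metric spaces', in {\em Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, Vol.~A, 591--602.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:min}}

The function $u\mapsto\int_0^TK(x-u)\,dx$ is continuous and positive on $[0,T]$, because $K$ is continuous and non-negative with $K(0)>0$. Let $c>0$ be its minimum. By H\"older's inequality,
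\begin{equation}
c\,|t|\le\int_0^Tf_t(x)\,dx\le T^{1-1/p}\|f_t\|_p .
\label{eq:mass}
\end{equation}
Now $|d(t,s)-\|f_t\|_p|\le\|f_s\|_p$, and $\|f_s\|_p$ is bounded on $\Omega_{\le M}$. Hence $H(t)$ and $H_N(t)$ are finite and tend to infinity as $|t|\to\infty$. They are continuous by \eqref{eq:cont} and \eqref{eq:Hcont}. The infimum of either function over a nonempty closed set $C$ thus equals its infimum over the compact set $C\cap\Omega_{\le k}$ for some $k$, and is attained. \qed

\section{Proof of Lemma~\ref{lem:ratio}}

Fix $\varepsilon>0$, and choose $m$ with $rT^{1/p}M\omega(T/m)\le\varepsilon$. Partition $[0,T]$ into $m$ intervals (bins) of length $T/m$. Partition $\Omega_{\le M}$ into finitely many cells $A$ according to the number of events in each bin. Two processes $s,s'$ in one cell have the same number of events, and their $j$th events share a bin for every $j$. So $r\,d(s,s')\le\varepsilon$ by \eqref{eq:cont}, and \eqref{eq:key} gives
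\[
\sup_{s\in A}\rho(t,s)\le e^{\varepsilon}\inf_{s\in A}\rho(t,s)\qquad\text{for every }t\in\Omega .
\]
Almost surely, the cells with $P(A)=0$ receive no observation, and $P_N(A)/P(A)\to1$ for the others by the strong law of large numbers. Thus for all large $N$, every cell satisfies $e^{-\varepsilon}P(A)\le P_N(A)\le e^{\varepsilon}P(A)$. For these $N$ and every $t\in\Omega$,
\begin{equation}
H_N(t)\le\sum_AP_N(A)\sup_{s\in A}\rho(t,s)\le e^{2\varepsilon}\sum_AP(A)\inf_{s\in A}\rho(t,s)\le e^{2\varepsilon}H(t).
\label{eq:sums}
\end{equation}
The same holds with $P$ and $P_N$ exchanged, so $1\le\lambda_N\le e^{2\varepsilon}$. Taking $\varepsilon=1,1/2,1/3,\dots$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:min}, the minima $v=\min H$ and $v_N=\min H_N$ are attained. By Lemma~\ref{lem:ratio}, we may fix an outcome with $\lambda_N\to1$ and consider only those $N$ with $\lambda_N<\infty$. Then $\lambda_N^{-1}v\le v_N\le\lambda_Nv$, which proves part 1. Moreover,
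\begin{equation}
H(t)\le\lambda_Nv_N\le\lambda_N^2v\qquad\text{for every }t\in\bar S_K^{(N)}.
\label{eq:near}
\end{equation}

By \eqref{eq:Hcont} and \eqref{eq:near}, every $x\in\Omega$ satisfies $H(x)\le\exp\{r\,d(x,\bar S_K^{(N)})\}\,\lambda_N^2v$. If $x$ is in the Kuratowski upper limit, the right side has lower limit $v$, so $x\in\mu_K$. This proves part 2.

Let $C$ be a nonempty closed set disjoint from $\mu_K$. Then $\min_CH>v$ by Lemma~\ref{lem:min}, so by \eqref{eq:near} the set $\bar S_K^{(N)}$ misses $C$ for all large $N$. When $\mu_K=\{s_c\}$, this says that $\hat s_c^{(N)}\to s_c$ in $\Omega$. The map $t\mapsto D(s;t)$ is continuous by \eqref{eq:cont} with $q=2$, and part 3 follows. \qed

\section{Proof of Proposition~\ref{prop:moment}}

Appendix~C uses the bound on $|S|$ only through the two lemmas, so it suffices to extend them. We have $\|f_s\|_p\le b|s|$ with $b=T^{1/p}\max_{[-T,T]}K$. Hence $H(s)\le1+b^r\,\mathbb E(|s|+|S|)^r$, so $H$ is finite and $\mathbb EH(S)<\infty$. The triangle inequality and convexity give $\rho(t,s)\le2^{r-1}\{\rho(t,S)+\rho(s,S)\}$. Taking expectations and using $H\ge1$, we obtain
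\begin{equation}
\rho(t,s)\le2^{r-1}\{H(t)+H(s)\}\le2^rH(t)H(s).
\label{eq:env}
\end{equation}
With $s=\phi_0$, this and \eqref{eq:mass} show that $H(t)\to\infty$ as $|t|\to\infty$. Lemma~\ref{lem:min} for $H$ follows as in Appendix~A. For $H_N$, Appendix~A applies with $M=\max_{i\le N}|S_i|$.

For Lemma~\ref{lem:ratio}, fix an integer $M\ge1$ and split both integrals into the parts over $|s|\le M$ and $|s|>M$. The argument for \eqref{eq:sums}, with $\varepsilon=1/M$, applies unchanged to the first parts. So, almost surely, for all large $N$ and all $t$ they differ by at most $(e^{2/M}-1)H(t)$. The second parts are non-negative, and by \eqref{eq:env} they are at most
\[
2^rH(t)\int_{|s|>M}H\,dP\qquad\text{and}\qquad 2^rH(t)\int_{|s|>M}H\,dP_N .
\]
The strong law of large numbers for the last integral yields
\[
\limsup_{N\to\infty}\ \sup_{t\in\Omega}\Bigl|\frac{H_N(t)}{H(t)}-1\Bigr|\le e^{2/M}-1+2^r\int_{|s|>M}H\,dP\quad\text{a.s.}
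\]
The right side tends to $0$ as $M\to\infty$, and therefore $\lambda_N\to1$ almost surely. \qed

\end{document}
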